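# Hausdorff measure can be estimated on all small Lipschitz perturbations of a set exactly when the set is rectifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<d\le n$ be real and let $S\subset\mathbb R^n$ be a Borel set with $0<\mathcal H^d(S)<\infty$. We observe the images of i.i.d. uniform points of $S$ under an unknown map $f$ with $\operatorname{Lip}(f-\mathrm{id})\le\varepsilon<1$. We prove that some estimator of $\mathcal H^d(f(S))$ is consistent for every such $f$ if and only if $d$ is an integer and $S$ is $d$-rectifiable. The minimax error that persists as the sample grows is comparable to $\varepsilon$ times the measure of the purely unrectifiable part of $S$. If also $\|f-\mathrm{id}\|_\infty=o(\varepsilon)$, this error equals $\varepsilon\int_S(d-\dim V)\,d\mathcal H^d+o(\varepsilon)$, where $V$ is the decomposability bundle. The proof rests on an area formula for sets that need not be rectifiable. Given a lower bound on the sampling density, we also construct weights that recover the Hausdorff measure on rectifiable sets and on self-similar sets with the open set condition.

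## Context

Tangent spaces and volume measures of smooth manifolds can be estimated from random samples at known rates [1, 12]. The poster [20], developed at length by Boricaud and Buet in [6], replaces smoothness by assumptions from geometric measure theory. It corrects an unknown sampling density by weighting the points. The weighted cloud converges to the Hausdorff measure when the set is rectifiable and Ahlfors regular and the density is bounded above and below. Rates under piecewise Hölder assumptions are proved in [6, 13].

These are sufficient conditions, and we ask what is necessary. By the theorems of Marstrand and Preiss (see [18]), the mass of small balls does not reveal the density on an unrectifiable set. That rules out only one method, and we shall see that another method succeeds on the classical fractals. An obstruction has to apply to all estimators.

Topological criteria for estimability go back to Le Cam and Schwartz [17], and are applied to functionals of a support in [8]. The Baire class of Hausdorff measure is studied in [19]. The closest geometric work is by Bate [5], who characterises pure unrectifiability through typical Lipschitz images. From it we borrow the use of Baire category and of deformations transversal to a weak tangent field. We also use the bundle of Alberti and Marchese [3] and a theorem of De Philippis and Rindler [10]. To our knowledge, the area formula of Theorem 1 and the statistical Theorems 2–4 are new.

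## Question

Given:

- a real number $0<d\le n$ and a *$d$-set* $S\subset\mathbb R^n$, meaning a Borel set with $0<\mathcal H^d(S)<\infty$ (a sphere, a Koch curve, the four-corner Cantor set);
- independent points $X_1,\dots,X_N$ of $S$, drawn with an unknown density.

**Problem:** for which $S$ can we compute weights $m_i$ such that $\sum_i m_i\delta_{X_i}$ converges to the restriction $\mathcal H^d_S$?

For one known set, the answer could be built into the estimator. We therefore require the weights to work on all small Lipschitz perturbations of $S$. Such perturbations preserve both rectifiability and Ahlfors regularity.

**Answer:**

- This is possible if and only if $S$ is rectifiable (Theorem 4). Theorem 3 quantifies the failure on every other $d$-set.
- On rectifiable sets, Ahlfors regularity and an upper bound on the density are unnecessary (Theorem 2). In that generality, a lower bound on the density must be known (Proposition 8).
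- If only $C^1$ perturbations are allowed, it is possible for every $d$-set, with a bandwidth depending on the set and a known lower bound on the density (Theorem 2).

## Statistical framework

We normalise $\mathcal H^d$ by the gauge $h(U)=c_d(\operatorname{diam}U)^d$, where $c_d=2^{-d}\omega_d$. Throughout, $\lambda=\mathcal H^d_S$ and $\mu_N=\frac1N\sum_i\delta_{X_i}$. Matrices carry the operator norm, and $A:B=\operatorname{tr}(A^TB)$. The bounded Lipschitz distance $\beta(\nu,\nu')$ is the supremum of $|\int\varphi\,d(\nu-\nu')|$ over compactly supported $\varphi$ with $\|\varphi\|_\infty\le1$ and $\operatorname{Lip}\varphi\le1$.

We split $S=S_r\cup S_u$ into its $d$-rectifiable and purely $d$-unrectifiable parts. If $d$ is not an integer, we set $S_r=\emptyset$ and call no $d$-set rectifiable.

**Definition 1** (Perturbation model). For $0<\varepsilon<1$ and $0<\rho\le\infty$, let

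$$\mathcal F(\varepsilon,\rho)=\{f:\mathbb R^n\to\mathbb R^n:\ \operatorname{Lip}(f-\mathrm{id})\le\varepsilon,\ \|f-\mathrm{id}\|_\infty\le\rho\}.$$

Under $f$, the $X_i$ are i.i.d. with law $\mu_f=f_\#\lambda/\mathcal H^d(S)$.

Thus $\mu_f=\theta_f\mathcal H^d_{f(S)}$, with a nearly uniform density:

$$(1-\varepsilon)^d\,\mathcal H^d(S)\le 1/\theta_f\le(1+\varepsilon)^d\,\mathcal H^d(S).\tag{1}$$

We do not treat the different model in which the sample is known to be exactly uniform on $f(S)$.

**Definition 2** (Asymptotic risk). An estimator is a sequence of Borel functions $a_N:(\mathbb R^n)^N\to\mathbb R$, which may depend on $S,\varepsilon,\rho$. We set

$$R_S(\varepsilon,\rho)=\inf_{(a_N)}\ \sup_{f\in\mathcal F(\varepsilon,\rho)}\ \limsup_{N\to\infty}\ \mathbb E_{\mu_f}\big|a_N(X_1,\dots,X_N)-\mathcal H^d(f(S))\big|.$$

The map $f$ is fixed before $N\to\infty$. A positive lower bound on $R_S$ therefore excludes consistency itself, and not only a uniform rate.

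## Convex density

**Definition 3** (Maximal density). For a finite measure $\mu$ and $0\le\delta<r$, let

$$M_{\delta,r}\mu(x)=\sup\Big\{\frac{\mu(U)}{c_d\max(\operatorname{diam}U,\delta)^d}:\ U\text{ open},\ x\in U,\ \operatorname{diam}U<r\Big\}.$$

This function is lower semicontinuous in $x$. For $\delta>0$, allowing all Borel sets $U$ does not change it.

We use two classical facts, valid at $\lambda$-a.e. $x$. The first is the upper convex density theorem [14, Theorem 2.3]:

$$\lim_{r\to0}M_{0,r}\lambda(x)=1.\tag{2}$$

It gives $\lambda(B(x,r))=O(r^d)$. The second then follows from the Besicovitch differentiation theorem. If $T=w\lambda+T^s$ is the Lebesgue decomposition of a finite scalar or vector measure, then

$$|T-w(x)\lambda|(B(x,r))=o(r^d),\qquad |T|(B(x,r))=O(r^d).\tag{3}$$

In particular $M_{0,r}(\theta\lambda)\to\theta$ almost everywhere; see [16] for general formulas of this kind.

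**Definition 4** (Blow-ups). A blow-up of $\mu$ at $x$ is a weak-$*$ limit, possibly zero, of $\mu_{x,r}=r^{-d}\mu(x+r\,\cdot)$ along a sequence $r_j\to0$. For a Radon measure $\sigma$, let $\|\sigma\|_d$ be the least $C$ such that $\sigma(U)\le C\,h(U)$ for every compact $U$.

**Proposition 1.** *Let $\mu=\theta\lambda$ be finite. For $\lambda$-a.e. $x$, every sequence $r_j\to0$ has a subsequence defining a blow-up, and*

$$\max\{\|\sigma\|_d:\ \sigma\text{ is a blow-up of }\mu\text{ at }x\}=\theta(x).$$

*Proof.* By (3), compactness holds and we may assume $\theta=1$.

By (2), there are sets $U_j\ni x$ with $r_j=\operatorname{diam}U_j\to0$ and $\lambda(U_j)/h(U_j)\to1$. Along a subsequence, $\lambda_{x,r_j}\to\sigma$ and $(\overline{U_j}-x)/r_j$ converges in Hausdorff distance to a compact $U$ of diameter $1$. Every closed neighbourhood of $U$ has $\sigma$-measure at least $c_d$. Hence $\sigma(U)\ge h(U)$.

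Conversely, fix a rational $\eta>0$. The closed sets $E_m=\{M_{0,1/m}\lambda\le1+\eta\}$ cover $\lambda$-almost everything. By (3), almost every $x$ satisfies $\lambda(B(x,r)\setminus E_m)=o(r^d)$ for some $m$. Let $O$ be bounded and open, and let $r$ be small. If $x+rO$ meets $E_m$, its measure is at most $(1+\eta)r^dh(O)$. Otherwise its measure is $o(r^d)$. So every blow-up satisfies $\sigma(O)\le(1+\eta)h(O)$, and $\|\sigma\|_d\le1$ follows. ∎

## Decomposability bundle

Let $\mathcal N$ be the space of finite $\mathbb R^n$-valued measures whose divergence is a finite measure. Write $w_T$ for the density of the $\lambda$-absolutely continuous part of $T\in\mathcal N$. Choose $T_1,T_2,\ldots\in\mathcal N$ whose densities $w_i$ are dense in $\{w_T:T\in\mathcal N\}\subset L^1(\lambda;\mathbb R^n)$.

**Definition 5** (Decomposability bundle). Let $V(x)=\operatorname{span}\{w_i(x):i\ge1\}$ and $k(x)=\dim V(x)$. Let $P(x)$ be the orthogonal projection onto $V(x)$, and $P^\perp=I-P$.

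By density, $w_T(x)\in V(x)$ almost everywhere for each $T\in\mathcal N$. This is the bundle of [3], in its description by normal currents; see also [4, 7]. We use only the definition just given.

Let $u:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and fix a finite measure $\Lambda$ with $\lambda\ll\Lambda$ and $|T_i|\ll\Lambda$ for all $i$. The derivatives of the mollifications of $u$ have a weak-$*$ limit point $G_u$ in $L^\infty(\Lambda)$. It satisfies $\|G_u\|\le\operatorname{Lip}u$ and

$$\int\varphi\,G_u\,dT_i=-\int u\,(\nabla\varphi\cdot dT_i)-\int u\varphi\,d(\operatorname{div}T_i)\qquad\text{for }\varphi\in C^1_c.\tag{4}$$

This identity determines $G_uP$ almost everywhere with respect to $\lambda$. It still holds when a constant is subtracted from $u$. If $u$ is $C^1$, then $G_u=Du$.

The next proposition collects known properties, for which see [2, 3, 11]. We prove them in the form we need.

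**Proposition 2.**

(a) *The quantity $\omega(s)=\sup\{|\int\operatorname{tr}(G_uP)\,d\lambda|:\operatorname{Lip}u\le1,\ \|u\|_\infty\le s\}$ tends to $0$ with $s$.*

(b) *Let $f$ be Lipschitz and $f_{x,r}(y)=(f(x+ry)-f(x))/r$. For $\lambda$-a.e. $x$ the following holds. If $r_j\to0$, $\lambda_{x,r_j}\to\sigma$ and $f_{x,r_j}\to g$ locally uniformly, then $\sigma$ is invariant under translations by $V(x)$, and*

$$g(y+v)=g(y)+G_f(x)v\qquad\text{for }y\in\operatorname{supp}\sigma,\ v\in V(x).$$

*Proof.* (a) Let $u_j\to0$ uniformly with $\operatorname{Lip}u_j\le1$. By (4), every weak-$*$ limit point $G$ of $G_{u_j}$ satisfies $GT_i=0$ for all $i$. Hence $GP=0$ $\lambda$-a.e., which proves the claim.

(b) Take $x$ where (3) holds for all the measures $T_i$, $G_fT_i$ and $\operatorname{div}T_i$. Put $v=w_i(x)$. Use the test function $r_j^{1-d}\varphi((\cdot-x)/r_j)$ in the definition of $\operatorname{div}T_i$, and the test function $r_j^{-d}\varphi((\cdot-x)/r_j)$ in (4) with $u=f-f(x)$. In both identities the divergence term is $O(r_j)$. In the limit,

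$$\int\partial_v\varphi\,d\sigma=0,\qquad -\int g\,\partial_v\varphi\,d\sigma=G_f(x)v\int\varphi\,d\sigma.$$

The first equality gives invariance along $v$. By the second, the function

$$t\mapsto\int g(y+tv)\varphi(y)\,d\sigma(y)=\int g(y)\varphi(y-tv)\,d\sigma(y)$$

has constant derivative $G_f(x)v\int\varphi\,d\sigma$. As $g$ is continuous, $g(y+tv)=g(y)+tG_f(x)v$ on $\operatorname{supp}\sigma$. The vectors $w_i(x)$ span $V(x)$, and (b) follows. ∎

## Rectifiability

We use two published theorems, for integer $d$.

- **Besicovitch–Federer** [18, Theorem 18.1]. A purely unrectifiable $d$-set has Lebesgue-null projection on almost every $d$-plane.
- **De Philippis–Rindler** [10, Corollary 1.12]. Let $R_1,\dots,R_d$ be finite $\mathbb R^d$-valued measures on $\mathbb R^d$ whose divergences are finite measures. Suppose that $\gamma\ll|R_i|$ for each $i$, and that the vectors $dR_i/d|R_i|$ span $\mathbb R^d$ at $\gamma$-a.e. point. Then $\gamma\ll\mathcal L^d$.

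The following consequence is also known; compare [5].

**Proposition 3.** *Almost everywhere, $k=d$ on $S_r$ and $k<d$ on $S_u$.*

*Proof.* At almost every point there is a $V$-invariant blow-up with $\|\sigma\|_d=1$. For large $R$ it satisfies $cR^k\le\sigma(B(0,R))\le\omega_dR^d$. So $k\le d$, which settles the non-integer case.

Let $d$ be an integer and let $\chi$ be a $C^1$ embedding of an open subset of $\mathbb R^d$. For $\varphi\in C^1_c$, the measure $\chi_\#(\varphi\,\partial_i\chi\,\mathcal L^d)$ has divergence $\chi_\#(\partial_i\varphi\,\mathcal L^d)$, so it belongs to $\mathcal N$. Hence $V$ contains the tangent plane of the image of $\chi$ at $\lambda$-a.e. point of that image. This gives $k=d$ on $S_r$.

Suppose that $\lambda(S_u\cap\{k=d\})>0$. Choose $x$ in this set at which (2) holds, and at which (3) holds for all $T_i$ and for $\mathbf 1_{S_u}\lambda$. After relabelling, $w_1(x),\dots,w_d(x)$ is a basis of $V(x)$. Choose an orthogonal projection $\pi$ onto a $d$-plane that is injective on $V(x)$ and maps $S_u$ into a Borel Lebesgue-null set $E$.

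By (2), there are $r_j\to0$ and smooth cut-offs $0\le\varphi_j\le1$, supported in $B(x,2r_j)$, with $b_j=\int\varphi_j\,d\lambda\ge cr_j^d$. Set

$$\gamma_j=b_j^{-1}\pi_\#(\varphi_j\lambda),\qquad R_{ij}=b_j^{-1}\pi_\#(\varphi_j\,\pi T_i).$$

Each $R_{ij}$ has a finite measure as divergence. By (3), $\gamma_j(E)\to1$ and $R_{ij}-\pi w_i(x)\gamma_j\to0$ in total variation. For large $j$, the densities $dR_{ij}/d\gamma_j$, $1\le i\le d$, are therefore independent on a subset of $E$ of positive $\gamma_j$-measure. The restriction of $\gamma_j$ to that subset contradicts the theorem of De Philippis and Rindler. ∎

## Area formula

**Definition 6** (Jacobians). Let $f:\mathbb R^n\to\mathbb R^n$ be bi-Lipschitz. Let $J_f$ be the density of $E\mapsto\mathcal H^d(f(E\cap S))$ with respect to $\lambda$. Let $J_Vf(x)$ be the $k(x)$-dimensional Jacobian of $G_f(x)$ on $V(x)$, equal to $1$ when $k(x)=0$.

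The next theorem says that the directions transversal to $V$ carry exactly the remaining $d-k$ dimensions. When $k=d$, it reduces to the classical area formula.

**Theorem 1** (Area formula for $d$-sets). *Let $S$ be a $d$-set and $f:\mathbb R^n\to\mathbb R^n$ be bi-Lipschitz. For $\lambda$-a.e. $x$,*

$$\ell^{\,d-k(x)}J_Vf(x)\le J_f(x)\le L^{d-k(x)}J_Vf(x)$$

*whenever $\ell,L>0$ satisfy one of the following conditions:*

(i) *$\ell|y-z|\le|f(y)-f(z)|\le L|y-z|$ for all $y,z$;*

(ii) *$f$ is $C^1$ and, for all $y$,*

$$\ell\operatorname{dist}(y,V(x))\le\operatorname{dist}\big(Df(x)y,\,Df(x)V(x)\big)\le L\operatorname{dist}(y,V(x)).$$

*Proof.* We have $(f_\#\lambda)_{f(x),r}=(f_{x,r})_\#\lambda_{x,r}$, and the maps $f_{x,r}$ are uniformly bi-Lipschitz. So the blow-ups of $f_\#\lambda$ at $f(x)$ are the measures $g_\#\sigma$, where $(\sigma,g)$ ranges over the joint limits in Proposition 2(b). The density of $f_\#\lambda$ with respect to $\mathcal H^d_{f(S)}$ is $1/(J_f\circ f^{-1})$. Applying Proposition 1 to $S$ and to $f(S)$ gives

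$$\max_{(\sigma,g)}\|\sigma\|_d=1,\qquad\max_{(\sigma,g)}\|g_\#\sigma\|_d=\frac1{J_f(x)}.\tag{5}$$

Fix a pair with $\sigma\ne0$, and write $V=V(x)$, $k=k(x)$, $W=G_f(x)V$, $J=J_Vf(x)$. Since $g$ is bi-Lipschitz, Proposition 2(b) gives $\dim W=k$ and $J>0$. By invariance, $\sigma=\mathcal H^k_V\otimes\gamma$ for a Radon measure $\gamma$ on $V^\perp$.

For $z\in\operatorname{supp}\gamma$, let $p(z)$ be the projection of $g(z)$ on $W^\perp$. The map $g$ sends $z+V$ affinely onto $p(z)+W$, with Jacobian $J$. Therefore

$$g_\#\sigma=J^{-1}\,\mathcal H^k_W\otimes p_\#\gamma.$$

Moreover $|p(z)-p(z')|=\operatorname{dist}(g(z),g(z'+V))$. Under (i), and under (ii) where $g=Df(x)$, this yields

$$\ell|z-z'|\le|p(z)-p(z')|\le L|z-z'|.$$

We may now change the map along $V$ at the cost of a known factor. Fix a linear isometry $O:V\to W$. For $s>0$, define $\Gamma_s(v+z)=sOv+p(z)$ on $\operatorname{supp}\sigma$. Then

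$$(\Gamma_s)_\#\sigma=s^{-k}J\,g_\#\sigma.$$

The map $\Gamma_\ell$ multiplies all distances by at least $\ell$, so $\|(\Gamma_\ell)_\#\sigma\|_d\le\ell^{-d}\|\sigma\|_d$. The map $\Gamma_L$ is $L$-Lipschitz, so $\|(\Gamma_L)_\#\sigma\|_d\ge L^{-d}\|\sigma\|_d$. Hence

$$J^{-1}L^{k-d}\|\sigma\|_d\le\|g_\#\sigma\|_d\le J^{-1}\ell^{\,k-d}\|\sigma\|_d.$$

Take maxima and use (5). ∎

## Transversal perturbations

Derivatives transversal to $V$ can be changed by uniformly small perturbations. Statements of this type appear in [3, 5, 9]. We need a vector-valued version that does not increase the Lipschitz bound, and we obtain it by duality.

**Proposition 4.** *Let $u\in C^1_c(\mathbb R^n;\mathbb R^n)$ satisfy $\|Du\|_\infty<\varepsilon$. Let $A$ be a Borel matrix field with $\|A\|\le\varepsilon$ and $AP=Du\,P$ $\lambda$-a.e. Then there are $u_j\in C^1_c$ with $\|Du_j\|_\infty<\varepsilon$ such that $u_j\to u$ uniformly and $Du_j\to A$ in $L^1(\lambda)$.*

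*Proof.* Fix $s>0$. In $C_0(\mathbb R^n;\mathbb R^n\times\mathbb R^{n\times n})$, consider the open convex neighbourhood of zero

$$\mathcal O=\{(v,B):\ \|v\|_\infty<s,\ \|Du+B\|_\infty<\varepsilon\}.$$

It suffices to show that $A-Du$ lies in the $L^1(\lambda)$-closure of $\{Dv: v\in C^1_c,\ (v,Dv)\in\mathcal O\}$. If it does not, there is $H\in L^\infty(\lambda)$ such that, for all these $v$,

$$\int H:Dv\,d\lambda\le1<\int H:(A-Du)\,d\lambda.\tag{6}$$

The functional $(v,Dv)\mapsto\int H:Dv\,d\lambda$ is dominated by the gauge of $\mathcal O$. By the Hahn–Banach and Riesz theorems, it extends to a functional $(v,B)\mapsto\int v\cdot d\alpha+\int B:d\Xi$ that is at most $1$ on $\mathcal O$. Here $\alpha$ and $\Xi$ are finite measures.

It follows that $\operatorname{div}(H\lambda-\Xi)=-\alpha$, row by row. Write $\Xi=H'\lambda+\Xi^s$ with $\Xi^s$ singular. The rows of $H-H'$ lie in $V$ almost everywhere, so $(H-H'):(A-Du)=0$.

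Next, $\int(C-Du):d\Xi\le1$ for every $C\in C_0$ with $\|C\|_\infty<\varepsilon$. By approximation in $L^1(|\Xi|)$, this holds for every Borel $C$ with $\|C\|\le\varepsilon$. Take $C=Du$ on a $\lambda$-null set carrying $\Xi^s$, and $C=A$ elsewhere. Then

$$\int H:(A-Du)\,d\lambda=\int H':(A-Du)\,d\lambda\le1,$$

which contradicts (6). ∎

## Density estimators

In this section and the next:

- $\mu=\theta\lambda$ is a probability measure on a $d$-set $S$, and the $X_i$ have law $\mu$;
- the bandwidths satisfy $r_N\to0$, $r_N\ge\sqrt{\delta_N}$ and $N\delta_N^d/\ln N\to\infty$, for instance $\delta_N=N^{-1/(2d)}$ and $r_N=N^{-1/(4d)}$;
- a *$C^1$ image* is an image under a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^n$.

**Definition 7** (Convex density estimator). Let $\hat\theta_N=M_{\delta_N,r_N}\mu_N$. Call $x\in S$ *resolved* if $M_{\delta_N,r_N/2}\lambda(x)\to1$.

Thus $\hat\theta_N(X_i)$ is the largest mass-to-gauge ratio among the clusters of sample points that contain $X_i$ and have diameter below $r_N$, with diameters truncated from below at $\delta_N$. We make no claim about the cost of computing it.

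**Proposition 5.** *Let $Z$ be the set of resolved points. For every $\eta>0$ there is a Borel set $Y\subset Z$ with $\mu(Z\setminus Y)<\eta$ such that $\sup_Y|\hat\theta_N-\theta|\to0$ almost surely.*

*Proof.* By (2) and (3), both $M_{0,2r_N}\mu$ and $M_{\delta_N,r_N/2}\mu$ converge to $\theta$ almost everywhere on $Z$. By Egorov's theorem, choose a bounded $Y$ on which $\theta$ is bounded and both convergences are uniform. Then $\mu(B(x,s))\le Cs^d$ for all $x\in Y$ and $s>0$.

Fix $0<\alpha<1/2$. Let $\mathcal Q_N$ be the family of dyadic cubes $Q$ with

$$\alpha\delta_N/2\le\operatorname{diam}Q\le1,\qquad\operatorname{dist}(Q,Y)\le2\alpha^{-1}\operatorname{diam}Q.$$

Their number is at most polynomial in $N$, and each satisfies $\mu(Q)\le C_\alpha h(Q)$. For $t>0$, Bernstein's inequality gives

$$\mathbb P\big(|\mu_N(Q)-\mu(Q)|>t\,h(Q)\big)\le2\exp(-c_{\alpha,t}N\delta_N^d).$$

By Borel–Cantelli, $e_N=\max_{Q\in\mathcal Q_N}|\mu_N(Q)-\mu(Q)|/h(Q)$ tends to $0$ almost surely.

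Let $x\in Y$ and $U\ni x$, with $s=\max(\operatorname{diam}U,\delta_N)\le r_N$. Let $U'$ be the union of the dyadic cubes of diameter in $(\alpha s/2,\alpha s]$ that meet $U$. There are at most $C_\alpha$ of them, all in $\mathcal Q_N$. So $|\mu_N(U')-\mu(U')|\le C_\alpha e_Ns^d$ and $\operatorname{diam}U'\le(1+2\alpha)s$. For large $N$, we obtain on $Y$

$$(1+2\alpha)^{-d}M_{\delta_N,r_N/2}\mu-C_\alpha e_N\le\hat\theta_N\le(1+2\alpha)^dM_{0,2r_N}\mu+C_\alpha e_N.$$

Let $N\to\infty$, then let $\alpha\to0$ along a sequence. ∎

**Proposition 6.**

(a) *Almost every point of $S_r$ is resolved.*

(b) *Let $K$ be a self-similar set of dimension $d$ with the open set condition. Almost every point of $S$ that lies in a given $C^1$ image of $K$ is resolved.*

(c) *For every $d$-set $S_0$ there is a sequence $r_N^0\to0$, depending only on $S_0$ and $(\delta_N)$, with the following property. If $r_N\ge r_N^0$, almost every point of every $C^1$ image of $S_0$ is resolved.*

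*Proof.* (a) At almost every $x\in S_r$ we have $\lambda(B(x,s))/(\omega_ds^d)\to1$. Take $U=B(x,\delta_N)$ and use (2).

For (b) and (c), we first give a criterion. Let $\lambda_0=\mathcal H^d_{S_0}$ for a $d$-set $S_0$. For $A\in GL(n)$, set

$$\Theta_{a,b}(x,A)=\sup\Big\{\frac{\lambda_0(U)}{h(AU)}:\ U\ni x\text{ open},\ a<\operatorname{diam}U<b\Big\},\qquad\Theta=\lim_{b\to0}\Theta_{0,b}.$$

By (2), $\Theta$ is finite almost everywhere. Suppose that $a_N/\delta_N\to\infty$, that $b_N/r_N\to0$, and that

$$\liminf_N\Theta_{a_N,b_N}(x,A)\ge\Theta(x,A)\quad\text{for }\lambda_0\text{-a.e. }x\tag{7}$$

holds for each $A$ in a countable dense set. Then, outside one null set, (7) holds for every $A$, because $h(A'U)/h(AU)\to1$ uniformly in $U$ as $A'\to A$.

Let $f$ be a bi-Lipschitz $C^1$ diffeomorphism, and write $f_\#\lambda_0=\vartheta\,\mathcal H^d_{f(S_0)}$ with $\vartheta>0$. For small $U\ni x$ we have $h(f(U))=(1+o(1))\,h(Df(x)U)$. Hence, almost everywhere,

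$$\liminf_NM_{\delta_N,r_N/2}(f_\#\lambda_0)(f(x))\ge\Theta(x,Df(x))=\lim_{r\to0}M_{0,r}(f_\#\lambda_0)(f(x))=\vartheta(f(x)).$$

By (2) and (3), almost every point of $f(S_0)$ is resolved for $f(S_0)$. By (3) again, almost every point of $S\cap f(S_0)$ is resolved for $S$. It remains to verify (7).

(c) Put $a_N=\sqrt{\delta_N}$ and enumerate the dense set of matrices. As $a\downarrow0$, $\Theta_{a,1/j}$ increases to $\Theta_{0,1/j}\ge\Theta$. We can therefore choose increasing integers $N_j$ and sets $E_j$ with $\lambda_0(E_j)\le2^{-j}$ such that, for all $N\ge N_j$,

$$a_N<1/j,\qquad\Theta_{a_N,1/j}\ge\Theta-1/j\quad\text{outside }E_j,\text{ for the first }j\text{ matrices}.$$

Set $b_N=1/j$ for $N_j\le N<N_{j+1}$, and $r_N^0=\sqrt{b_N}$. Borel–Cantelli gives (7).

(b) Let $S_0=K=\bigcup_i\psi_i(K)$. For a finite word $w$, let $q_w$ and $O_w$ be the ratio and the orthogonal part of the composed similarity $\psi_w$. By [15], $K$ is a $d$-set, and $\lambda_0/\lambda_0(K)$ is the law of a point whose code has independent letters with probabilities $q_i^d$. Also $\lambda_0(\psi_wU)\ge q_w^d\lambda_0(U)$.

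Fix $A$ and a number $0<c<\sup_U\lambda_0(U)/h(AU)$, the supremum being over bounded open sets. This supremum dominates $\Theta(\cdot,A)$. Choose $U$ with $\lambda_0(U)>c\,h(AU)$. It contains a cylinder $\psi_{w_*}(K)$, and $\lambda_0(U)>c\,h(AOU)$ for all $O$ in a neighbourhood $\mathcal V$ of the identity.

The closure of $\{O_w\}$ is a closed subsemigroup of $O(n)$, hence a compact group. So there is an integer $m$ such that each word $w$ has a continuation $w'$ with $O_{ww'}\in\mathcal V$ and $|w'w_*|\le m$. If the code of $x$ begins with $ww'w_*$, the set $U'=\psi_{ww'}U$ contains $x$ and satisfies $\lambda_0(U')>c\,h(AU')$. Given the prefix $w$, this happens with probability at least some fixed $p>0$.

Let $q=(\min_iq_i)^{m+1}$, and let $w_j$ be the shortest prefix of the code with ratio at most $q^j$. The event just described for $w=w_j$ is determined by $w_{j+1}$, and it gives $\operatorname{diam}U'\asymp q^j$. It fails for all $j\in[J,J+\sqrt J]$ with probability at most $(1-p)^{\sqrt J}$, which is summable in $J$. Almost surely, then, every sufficiently late block contains a success.

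Take $a_N=\delta_N^{3/4}$ and $b_N=\delta_N^{2/3}$. For large $N$, the interval $(a_N,b_N)$ contains all the scales of such a block. Thus $\liminf_N\Theta_{a_N,b_N}\ge c$ almost everywhere, and (7) follows. ∎

## Measure and varifold estimators

**Definition 8** (Weights and tangent planes). For $\tau>0$, let

$$m_i=\frac1{N\max(\hat\theta_N(X_i),\tau)},\qquad\nu_N=\sum_{i=1}^Nm_i\delta_{X_i}.$$

For integer $d$ we use, as in [6, 20], the covariance matrix

$$\Sigma_\delta(x,\mu)=\int(1-|y|)_+\;y\otimes y\;d\mu_{x,\delta}(y).$$

Let $\hat\Pi_i$ be a measurably chosen orthogonal projector onto $d$ leading eigenvectors of $\Sigma_{\delta_N}(X_i,\mu_N)$, and let $W_N=\sum_im_i\delta_{(X_i,\hat\Pi_i)}$.

**Theorem 2** (Consistency). *Let $\mu=\theta\mathcal H^d_S$ be a probability measure on a $d$-set, with $\theta\ge\tau$. With bandwidths as in the previous section, $\beta(\nu_N,\mathcal H^d_S)\to0$ almost surely in each of these cases:*

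(a) *$S$ is $d$-rectifiable. In this case also $\beta(W_N,\mathcal H^d_S\otimes\delta_{\Pi_{T_xS}})\to0$ almost surely.*

(b) *$S$ is covered, up to a null set, by countably many sets. Each of them is $d$-rectifiable, or is a $C^1$ image of a self-similar set of dimension $d$ with the open set condition.*

(c) *$S$ is a $C^1$ image of an arbitrary $d$-set $S_0$, and $r_N\ge r_N^0$ as in Proposition 6(c).*

Case (b) includes the sphere, the square, the Koch snowflake and the four-corner Cantor set, which are the four examples listed in [20].

*Proof.* By Proposition 6, almost every point is resolved. Take $Y$ from Proposition 5. The function $t\mapsto1/\max(t,\tau)$ is Lipschitz and bounded by $1/\tau$. The strong law of large numbers therefore gives, almost surely,

$$\limsup_N\sum_i\Big|m_i-\frac1{N\theta(X_i)}\Big|\le\frac\eta\tau.$$

Here $\eta$ is arbitrary. By the strong law again, $\frac1N\sum_i\theta(X_i)^{-1}\delta_{X_i}$ converges narrowly to $\lambda$ almost surely, hence also for $\beta$. This proves the statements on $\nu_N$.

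In case (a), approximate tangent planes exist almost everywhere. So $\Sigma_{\delta_N}(x,\mu)\to c\,\theta(x)\Pi_{T_xS}$ for a constant $c=c(d)>0$, and we may take this convergence to be uniform on $Y$.

Cover $B(x,\delta_N)$ by cubes as in the proof of Proposition 5. The integrand defining $\Sigma$ is Lipschitz, so for $x\in Y$,

$$\|\Sigma_{\delta_N}(x,\mu_N)-\Sigma_{\delta_N}(x,\mu)\|\le C\alpha+C_\alpha e_N,$$

with $C$ independent of $\alpha$. The limit matrix has a spectral gap of at least $c\tau$. Hence $\max_{X_i\in Y}\|\hat\Pi_i-\Pi_{T_{X_i}S}\|\to0$ almost surely. We conclude as before, by comparing $W_N$ with $\frac1N\sum_i\theta(X_i)^{-1}\delta_{(X_i,\Pi_{T_{X_i}S})}$. ∎

## Arbitrary estimators

The data are noiseless, so an estimator could exploit arbitrarily fine digits of the $X_i$. A small random deformation removes this possibility.

**Proposition 7.** *For $0<\eta<1$ there is a random map $\Psi\in\mathcal F(\eta,\eta)$ with the following property. For every bounded Borel $a_N$, the function*

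$$\bar a_N(\mu)=\mathbb E_\Psi\int a_N\,d(\Psi_\#\mu)^{\otimes N}$$

*is narrowly continuous on the set of non-atomic probability measures.*

*Proof.* Enumerate as $(B_j)_{j\ge1}$ the open balls with rational centre and rational radius at most $1$. Let the $\xi_j$ be independent and uniform in the unit ball, and set

$$\Psi(y)=y+\eta\sum_j2^{-j}\operatorname{dist}(y,\mathbb R^n\setminus B_j)\,\xi_j.$$

Given distinct points $x_1,\dots,x_N$, choose disjoint balls $B_{j_i}\ni x_i$ and condition on all the other $\xi_j$. For $y_i\in B_{j_i}$, the points $\Psi(y_i)$ are then independent. Each is uniform on a ball whose centre and positive radius depend continuously on $y_i$. Their conditional joint law is thus continuous in total variation.

By dominated convergence, $(y_i)\mapsto\mathbb E\,a_N(\Psi(y_1),\dots,\Psi(y_N))$ is continuous off the diagonals. It is bounded, and the diagonals are $\mu^{\otimes N}$-null when $\mu$ has no atoms. The claim follows. ∎

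As a first application, the constant $\tau$ in Theorem 2(a) cannot be chosen from the data.

**Proposition 8.** *Let $d$ be an integer. Consider all probability measures $\theta\mathcal H^d_S$ where $S$ is a rectifiable $d$-set and $0<\inf_S\theta\le\sup_S\theta<\infty$, with no Ahlfors regularity assumed. No estimator converges in probability to $\mathcal H^d(S)$ for all of them.*

*Proof.* Suppose that $a_N$ does, and truncate it to $[0,4]$. Choose $\eta$ with $2(1-\eta)^d>\frac74$ and $\frac54(1+\eta)^d<\frac32$. The class is stable under the maps $\Psi$ of Proposition 7.

Let $Q_0,Q_1,\dots$ be disjoint unit $d$-cubes. We construct integers $N_1<N_2<\cdots$ and sets $E_j\subset Q_j$ of measure $t_j\le2^{-j-2}$ such that

$$\mu^j=\Big(1-\sum_{i\le j}t_i\Big)\mathcal H^d_{Q_0}+\sum_{i\le j}\mathcal H^d_{E_i}$$

satisfies $\bar a_{N_i}(\mu^j)>\frac74$ for all $i\le j$.

Given $\mu^{j-1}$, take $t_j>0$ so small that $\mu'=\mu^{j-1}+t_j(\mathcal H^d_{Q_j}-\mathcal H^d_{Q_0})$ still satisfies the earlier inequalities. The set carrying $\mu'$ has measure at least $2$. Consistency therefore gives $N_j>N_{j-1}$ with $\bar a_{N_j}(\mu')>\frac74$. Let $E_j$ be a fine periodic array of cubes of total measure $t_j$. Then $\mu^j$ is narrowly close to $\mu'$, and Proposition 7 preserves all $j$ inequalities.

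The $\mu^j$ converge in total variation to a measure $\mu$ with density in $[\frac34,1]$ on a rectifiable set of measure at most $\frac54$. Consistency gives $\limsup_N\bar a_N(\mu)<\frac32$. But $\bar a_{N_j}(\mu)\ge\frac74$ for all $j$. ∎

## Asymptotic risk

**Theorem 3** (The persistent error). *Let $S$ be a $d$-set, $0<\varepsilon<1$ and $0<\rho\le\infty$. Then*

$$\frac12\int_S\big[(1+\varepsilon)^{d-k}-(1-\varepsilon)^{d-k}\big]\,d\mathcal H^d\ \le\ R_S(\varepsilon,\rho)\ \le\ \big[(1+\varepsilon)^d-(1-\varepsilon)^d\big]\,\mathcal H^d(S_u).\tag{8}$$

*Moreover:*

(a) *$R_S(\varepsilon,\rho)$ is comparable to $\varepsilon\,\mathcal H^d(S_u)$, with constants depending only on $d$.*

(b) *If $k=0$ almost everywhere, the lower bound in (8) is an equality.*

(c) *If $\rho_\varepsilon>0$ and $\rho_\varepsilon/\varepsilon\to0$, then*

$$\lim_{\varepsilon\to0}\frac{R_S(\varepsilon,\rho_\varepsilon)}\varepsilon=\int_S\big(d-\dim V(x)\big)\,d\mathcal H^d(x).$$

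For the four-corner Cantor set, $d=1$ and $k=0$, so $R_S(\varepsilon,\rho)=\varepsilon\,\mathcal H^1(S)$. This is also the risk of the estimator that ignores the data.

*Proof of the lower bound.* Put $I_\pm=\int(1\pm\varepsilon)^{d-k}\,d\lambda$. Let $(a_N)$ have asymptotic error at most $R$ for every $f\in\mathcal F(\varepsilon,\rho)$. Truncating $a_N$ to $[0,2^d\mathcal H^d(S)]$ does not increase its error. We show that $I_+-I_-\le2R$.

Let $\rho'=\frac12\min(\rho,1)$ and $0<\eta<\min(\rho',\varepsilon/3,(1-\varepsilon)/2)$. Put $\varepsilon'=\varepsilon-2\eta$ and $s=\varepsilon-3\eta$. Below, $C$ depends only on $d$, $\varepsilon$ and $\mathcal H^d(S)$. Define

$$\Omega=\big\{u\in C^1_c:\ \|u\|_\infty<\rho',\ \|Du\|_\infty<\varepsilon',\ \lambda\{\|Du\,P\|\ge\eta\}<\eta\big\}.$$

This set contains $0$. Let $\mathcal X$ be its closure in the uniform norm, which is a complete metric space. For $u\in\mathcal X$, write $I(u)=\mathcal H^d((\mathrm{id}+u)(S))$.

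*Step 1: for each sign, the set $\{u:|I(u)-I_\pm|\le C\eta\}$ is dense in $\mathcal X$.*

Let $u\in\Omega$ and $t=\pm s$. Define $A=Du\,P+tP^\perp$ where $\|Du\,P\|<\eta$, and $A=Du$ elsewhere. Then $\|A\|\le\varepsilon'$ and $AP=Du\,P$. Take $u_j\to u$ from Proposition 4, applied with $\varepsilon'$.

Since $Du_j\to A$ in measure, for large $j$ the set $E_j=\{\|Du_j-tP^\perp\|<\eta\}$ has a complement of measure less than $\eta$. On $E_j$ we have $\|Du_jP\|<\eta$, so $u_j\in\Omega$ for large $j$.

Let $f_j=\mathrm{id}+u_j$, $B=P+(1+t)P^\perp$ and $\eta'=\eta/(1-\varepsilon)$. On $E_j$,

$$(1-\eta')|By|\le|Df_j\,y|\le(1+\eta')|By|\qquad\text{for all }y.$$

So $J_Vf_j$ lies between $(1-\eta')^k$ and $(1+\eta')^k$. Condition (ii) of Theorem 1 holds with $\ell=(1-\eta')(1+t)$ and $L=(1+\eta')(1+t)$. Therefore

$$(1-\eta')^d(1+t)^{d-k}\le J_{f_j}\le(1+\eta')^d(1+t)^{d-k}\quad\text{a.e. on }E_j.$$

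Elsewhere $0\le J_{f_j}\le2^d$. Integrating gives $|I(u_j)-I_\pm|\le C\eta$.

*Step 2: $I\le I_-+C\eta$ on a dense $G_\delta$ subset of $\mathcal X$.*

Choose a compact $K\subset S$ with $\lambda(S\setminus K)<\eta$. Define the pre-measure $\mathcal H^d_\delta$ using open covers. An open cover of $(\mathrm{id}+u)(K)$ also covers $(\mathrm{id}+u')(K)$ when $u'$ is close to $u$. So $u\mapsto\mathcal H^d_\delta((\mathrm{id}+u)(K))$ is upper semicontinuous. For every $b$, the set

$$\big\{u:\mathcal H^d((\mathrm{id}+u)(K))\le b\big\}=\bigcap_j\big\{u:\mathcal H^d_{1/j}((\mathrm{id}+u)(K))<b+1/j\big\}$$

is therefore a $G_\delta$. By Step 1 it is dense for $b=I_-+C\eta$. On it, $I(u)\le b+2^d\eta$.

*Step 3: the estimator gives continuous approximations of $I$.*

Take $\Psi$ from Proposition 7 and set $F_N(u)=\bar a_N(\mu_{\mathrm{id}+u})$. Each $F_N$ is continuous on $\mathcal X$.

For $u\in\mathcal X$ and every realisation of $\Psi$, the map $f=\Psi\circ(\mathrm{id}+u)$ belongs to $\mathcal F(\varepsilon,\rho)$. It satisfies $\mu_f=\Psi_\#\mu_{\mathrm{id}+u}$ and $|\mathcal H^d(f(S))-I(u)|\le C\eta$. The reverse Fatou lemma, applied to the expectation in $\Psi$, gives

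$$\limsup_N|F_N(u)-I(u)|\le R+C\eta\qquad\text{for every }u\in\mathcal X.\tag{9}$$

*Step 4: Baire's theorem.*

By Step 1 and (9), if $C$ is large enough, the open set

$$\bigcup_{N\ge N_0}\{u:\ F_N(u)>I_+-R-C\eta\}$$

is dense for every $N_0$. Some $u$ belongs to all these sets and to the $G_\delta$ of Step 2. For this $u$, by (9),

$$I_+-R-C\eta\le\limsup_NF_N(u)\le I(u)+R+C\eta\le I_-+R+2C\eta.$$

Letting $\eta\to0$ gives $I_+-I_-\le2R$.

*Proof of the upper bound.* Let $\mathcal I$ be the interval in (1). Let $a_N$ be the average over $i$ of the projections of $1/\hat\theta_N(X_i)$ onto $\mathcal I$. We compare it with $\frac1N\sum_i1/\theta_f(X_i)$, which tends to $\mathcal H^d(f(S))$ almost surely.

The set $f(S_r)$ is rectifiable. By Propositions 5 and 6(a), the indices with $X_i\in f(S_r)$ contribute $o(1)$ to the difference, almost surely. The other indices have limiting frequency $\mathcal H^d(S_u)/\mathcal H^d(S)$, and for each of them the two terms differ by at most the length of $\mathcal I$. All terms are bounded, so the upper bound in (8) follows by taking expectations.

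*Proof of (a).* Let $\kappa=d+1-\lceil d\rceil\in(0,1]$. By Proposition 3, $d-k\ge\kappa$ almost everywhere on $S_u$. For $p\ge\kappa$,

$$(1+\varepsilon)^p-(1-\varepsilon)^p\ge(1+\varepsilon)^\kappa-(1-\varepsilon)^\kappa\ge2\kappa\varepsilon,$$

by convexity of $t\mapsto t^{\kappa-1}$. Also $(1+\varepsilon)^d-(1-\varepsilon)^d\le C_d\,\varepsilon$. Now use (8).

*Proof of (b).* We always have $\mathcal H^d(f(S))\in\mathcal I$. When $k=0$, the constant estimator equal to the midpoint of $\mathcal I$ attains the lower bound.

*Proof of (c).* The lower limit follows from (8). For the upper limit, let $f=\mathrm{id}+u\in\mathcal F(\varepsilon,\rho_\varepsilon)$ with $\varepsilon\le\frac12$. Then $J_Vf=1+\operatorname{tr}(G_uP)+O(\varepsilon^2)$. Theorem 1(i) gives

$$|J_f-1-\operatorname{tr}(G_uP)|\le(d-k)\,\varepsilon+C_d\,\varepsilon^2.$$

Integrating, and applying Proposition 2(a) to $u/\varepsilon$, we get

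$$|\mathcal H^d(f(S))-\mathcal H^d(S)|\le\varepsilon\int(d-k)\,d\lambda+\varepsilon\,\omega(\rho_\varepsilon/\varepsilon)+C_d\,\varepsilon^2\,\mathcal H^d(S).$$

So the constant estimator $\mathcal H^d(S)$ gives the matching upper limit. ∎

**Theorem 4** (Statistical characterisation of rectifiability). *Let $0<d\le n$ and let $S\subset\mathbb R^n$ be a Borel set with $0<\mathcal H^d(S)<\infty$. Fix any $0<\varepsilon<1$ and $0<\rho\le\infty$. The following are equivalent.*

(i) *$d$ is an integer and $S$ is $d$-rectifiable.*

(ii) *There are weights $m_i$, Borel functions of the sample, such that $\beta\big(\sum_im_i\delta_{X_i},\mathcal H^d_{f(S)}\big)\to0$ in probability under $\mu_f$, for every $f\in\mathcal F(\varepsilon,\rho)$.*

(iii) *Some estimator converges to $\mathcal H^d(f(S))$ in probability under $\mu_f$, for every $f\in\mathcal F(\varepsilon,\rho)$.*

*Proof.* Assume (i). Each $f(S)$ is rectifiable, and $\theta_f\ge\tau=2^{-d}/\mathcal H^d(S)$ by (1). Theorem 2(a) gives (ii).

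The distance $\beta$ controls the difference of total masses. So (ii) gives (iii), with $a_N=\sum_im_i$.

Assume (iii), and truncate the estimator to $[0,2^d\mathcal H^d(S)]$. It then converges in mean, so $R_S(\varepsilon,\rho)=0$. Theorem 3(a) gives $\mathcal H^d(S_u)=0$, which is (i). ∎

If $S$ is Ahlfors regular, all the measures $\mu_f$ are Ahlfors regular with a common constant, and their densities satisfy (1). Rectifiability therefore cannot be removed from the consistency results of [6, 20], whichever estimator replaces the kernel weights.
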